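# Bandit Learning Against Stateful Policies with Multiscale Residual Feedback: Tight Regret for Polynomially Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies adversarial bandit learning in which the benchmark is the best of $k$ policies, each with $S$ internal states. A player who stops following a policy loses track of its state, so two policies can never be compared on the same rounds. For fixed $k$ and $S$, Feige, Koren and Tennenholtz placed the minimax regret between $T/\log^{3/2}T$ and roughly $T/\log^{1/4}T$. Their upper bound is polynomial in $kS$. We apply one-point residual feedback, which replaces an unavailable simultaneous evaluation by an earlier one, at all time scales. For every fixed $\delta>0$, the resulting algorithm has regret $\mathcal O(T/\sqrt{\log T})$ whenever $kS\le T^{1-\delta}$. We prove a matching lower bound for $S\ge T^{\delta}$, and show that regret is linear for $S\ge T$. For bounded $kS$, a second residual test gives regret $\mathcal O(T/\log T)$. In that regime a factor $\sqrt{\log T}$ remains open.

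## I. Introduction

Online learning is a repeated game in which a player picks actions and an adversary assigns losses. The player's *regret* is its total loss minus that of the best member of a benchmark class. Many natural benchmarks have memory. Examples are controllers, automata in repeated games, and learning rules that use a bounded number of bits. The next action of such a *stateful policy* depends on the losses that it would itself have observed.

With full information, the player can simulate every policy. With *bandit feedback* it cannot: after one round spent on another action, the state of a policy may be unknown. The player can guess the state, but cannot check the guess or return to an abandoned one. This paper asks how many states the benchmark may have, and what regret is then optimal.

### A. Related Works

For stateless benchmarks, the optimal regret is of order $\sqrt T$ [1]. Policy regret [2] treats a different question, in which the memory belongs to the adversary.

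Stateful benchmarks with bandit feedback were studied by Feige, Koren and Tennenholtz [3], which is the closest earlier work. They proved an upper bound of $\mathrm{poly}(kS)\,T/\log^{1/4}T$, up to a $\log\log T$ factor. They also proved a lower bound of $\Omega(T/\log^{3/2}T)$ for constant $k$ and $S$, leaving the optimal rate undetermined. We know of no later improvement of either bound.

We borrow two ideas from [3]. One is to restart from a random state and keep the resulting trajectory while it performs well. The other is that a bounded sequence varies little at most scales, which also underlies selective prediction [4], [5]. Our lower bound extends their use of random state transitions and the multiscale noise of [6]. We use that noise in the tree form of [7].

One-point residual feedback was introduced by Zhang, Zhou, Ji and Zavlanos [8], [9]. Hua, Liu, Hong, Johansson and Wang [10] applied it to distributed online nonconvex optimization, where the environment cannot be evaluated twice. Their estimator subtracts the previous observation from the current one, and its error is charged to the temporal deviation of the losses. That idea is our starting point, although we use no theorem of [10]. The last observed loss also serves as a baseline in path-length bounds for stateless bandits [11], [12].

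### B. Main Contributions

1. We give an algorithm with regret $\mathcal O_\delta(T/\sqrt{\log T})$ for $kS\le T^{1-\delta}$. The earlier bound is sublinear only when $kS$ is polylogarithmic in $T$. No assumption is made on the variation of the losses.
2. We prove a lower bound of $\Omega(T\log S/\log^{3/2}T)$ for $S\le T$, and of $\Omega(T)$ for $S\ge T$. This determines the minimax regret up to a constant factor for polynomially many states.
3. We give an algorithm with regret $\mathcal O(T\log(kS)/\log T)$. For bounded $kS$, this raises the exponent of the logarithm from $1/4$ to $1$.

**Table I. Bounds on the minimax regret**

| Regime | Upper, [3] | Lower, [3] | Upper, this paper | Lower, this paper |
|---|---|---|---|---|
| $kS$ bounded | $T/\log^{1/4-o(1)}T$ | $T/\log^{3/2}T$ | $T/\log T$ | unchanged |
| $T^\delta\le S$, $kS\le T^{1-\delta}$ | trivial | $T/\log^{3/2}T$ | $T/\sqrt{\log T}$ | $T/\sqrt{\log T}$ |
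| $S\ge T$ | trivial | $T/\log^{3/2}T$ | trivial | $T$ |

### C. Outline

Section II formulates the problem, and Section III presents the main algorithm. Section IV states the guarantees, and Section V concludes. The proofs are in the Appendix.

*Notations:* We write $[n]=\{1,\dots,n\}$, $J=\ln T$ and $y^\pm=\max\{\pm y,0\}$. The symbol $\mathbb E_u$ denotes a uniform average over the index $u$. Asymptotic notation refers to $T\to\infty$ with $\delta$ fixed, uniformly over the losses.

## II. Problem Formulation

### A. Stateful Policies and Regret

Let $\mathcal A$ be a finite action set. In round $t\in[T]$, the player chooses $a_t\in\mathcal A$ and observes only $\ell_t(a_t)$. As in [3], the adversary is oblivious.

**Assumption 1.** The functions $\ell_1,\dots,\ell_T:\mathcal A\to[0,1]$ are fixed before play begins.

A *policy with $S$ states* consists of an initial state, an action map $[S]\to\mathcal A$, and a transition map $[S]\times[0,1]\to[S]$. In each round it plays the action of its state, and then moves according to the loss of that action.

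The player knows $T$ and a list of $k\ge2$ such policies. Let $x_t$ be the loss in round $t$ of a policy whose total loss, when it is run on its own, is smallest. The regret is
$$\mathbb E\sum_{t=1}^T\big(\ell_t(a_t)-x_t\big).$$
Let $\mathcal R^*(T,k,S)$ be its minimax value, maximized over action sets and lists of policies.

### B. Configurations and Routines

A *configuration* is a pair consisting of a policy and a state. There are $N=kS$ configurations. To *follow* one is to play its action and update its state. The *reference* is the configuration of the best policy in its own run. A player who holds the reference and follows it continues to hold it.

A *routine* is a randomized rule for a fixed number of consecutive rounds. Each run uses fresh randomness and only its own observations, and it may output a configuration at its end. By Assumption 1, the law of a run depends only on the interval $I$ where it takes place. We use two quantities:

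- The *gap* is the routine's expected average loss on $I$, minus the average $x_I$ of $x_t$ over $I$.
- The *success probability* is the probability that the routine outputs the reference.

### C. Two Standard Tools

**Lemma 1** ([1]; [13, Theorem 3.1]). With $n$ arms, $Q$ rounds and oblivious losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2Qn\ln n}$.

**Lemma 2** (maximal discrete Hilbert transform [14]). There is an absolute constant $C_{\rm H}$ such that every $y\in\ell^2(\mathbb Z)$ satisfies
$$\sum_{s}\ \sup_{a\ge1}\Big|\sum_{i=1}^a\frac{y_{s+i}-y_{s-i}}{i}\Big|^2\le C_{\rm H}\sum_s y_s^2 .$$

Lemma 2 is needed only for Theorem 2.

## III. Multiscale Residual Feedback Algorithm

Fix $\delta\in(0,1/2]$. Let $B=\lceil e^{3000/\delta^2}\rceil$ and $m=2B+1$. Let $Q$ be the least power of $m$ with $Q\ge J^5$, and put
$$R=\lceil(\ln J)^2\rceil,\qquad n_j=Qm^j,\qquad H=Q^2n_R,\qquad h=\ln H=R\ln m+o(R).$$
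The set of *margins* is $\mathcal G=\{2^{-i}:0\le i\le\lceil\log_2J\rceil\}$.

We construct two routines of length $H^r$ for each $r\ge0$. The *player routine* $\mathsf P_r$ aims for a small gap. The *finder* $\mathsf F_r$ aims for a large success probability.

In passing from $r$ to $r+1$, a block of $H^r$ rounds is called a *cell*. The loss of a cell means its average loss per round. The basic statistic is the residual
$$(\text{loss of the current cell})-\beta+\gamma, \tag{1}$$
where $\beta$ is an earlier observed loss of $\mathsf P_r$ and $\gamma$ is a margin. Residuals are accumulated as in a cumulative-sum test [15]. We write $\sigma=\gamma/B^2$.

**Algorithm 1: $\mathsf{Slot}(j,\gamma)$, occupying $n_j$ cells**

If $j=0$, run $\mathsf P_r$ on each of the first $Q-1$ cells. Run $\mathsf F_r$ on the last cell and return its output.

If $j\ge1$, divide the cells into segments $0,1,\dots,2B$, each of $n=n_{j-1}$ cells. Segment $2i-1$ is called *trial* $i$, for $i\in[B]$.

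1. Run $\mathsf P_r$ on every cell of segment 0. Let $\beta$ be the observed average loss.
2. With probability $1/2$, enable all trials. Otherwise enable one uniformly random trial.
3. If no candidate is held when an enabled trial $i$ begins, run $\mathsf{Slot}(j-1,\gamma)$ on it. Its output, if any, becomes the candidate.
4. Draw an independent exponential variable $\Lambda_i$ with mean $\sigma n$. Follow the candidate cell by cell. Drop it as soon as the sum of its residuals (1), counted from the end of trial $i$, exceeds $\Lambda_i$.
5. Run $\mathsf P_r$ on all other cells. At the end, output the candidate if one is held.

**Algorithm 2: Multiscale residual feedback (MS-RF)**

Both $\mathsf P_0$ and $\mathsf F_0$ follow a uniformly random configuration for one round and output the result. Given $\mathsf P_r$ and $\mathsf F_r$, divide $H$ cells into $Q$ *frames* of $Qn_R$ cells each. A position $s$ is *admissible for level $j$* if cells $s,\dots,s+n_j-1$ lie in one frame.

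- $\mathsf P_{r+1}$ runs Exp3, choosing one arm per frame.
  - The *default arm* runs $\mathsf P_r$ on every cell.
  - Arm $(j,\gamma)\in[R]\times\mathcal G$ draws a uniform residue modulo $n_j$. It runs $\mathsf{Slot}(j,\gamma)$ at each admissible position of the frame with that residue, and $\mathsf P_r$ elsewhere.
- $\mathsf F_{r+1}$ does one of the following, each with probability $1/2$. It then follows the output, if any, to the end and returns it. Its other actions are arbitrary.
  - Run $\mathsf F_r$ on a uniformly random cell.
  - Run $\mathsf{Slot}(R,\gamma)$ at a uniform admissible position, with $\gamma$ uniform in $\mathcal G$.

The final algorithm repeats $\mathsf P_r$ with $r=\lfloor J/h\rfloor-1$, and plays arbitrarily in any leftover rounds.

**Remark 1.** Ideally, a candidate would be compared with $\mathsf P_r$ on the same rounds. That is a two-point query, and it is unavailable. As in [8]–[10], the residual (1) inherits its second value from the past. If candidates often pass the test, following them reduces the loss. If they rarely pass, the trials remain free, and the reference has $B$ chances per level to be found.

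## IV. Performance Analysis via Minimax Regret

### A. Properties of the Residual Test

Fix an interval $I$ of $H$ cells, indexed by $u$. On cell $u$, let $x_u$ be the average reference loss, $g_u$ the gap of $\mathsf P_r$, and $\pi_u$ the success probability of $\mathsf F_r$. Put
$$b_u=x_u+g_u,\qquad v=\mathbb E_u(x_u-x_I)^2 .$$

Fix a margin $\gamma$ and a number $\Gamma\ge\gamma$. For a slot of level $j\ge1$ at position $s$, define its *deviation*
$$D=\max_U\Big|\sum_{u\in U}(x_u+\Gamma-\beta)\Big|+\sum_{u\in\text{slot}}|g_u-\Gamma|,\qquad d_j(s)=\frac{\mathbb E D}{n_{j-1}}. \tag{2}$$
Here $U$ ranges over the intervals of cells in the slot. The variable $D$ is random only through $\beta$.

Let $q_j(s)$ be the probability, given that all trials are enabled, that Step 4 follows some candidate for at least $n_{j-1}$ cells. For any array $\phi_j(s)$, write
$$\langle\phi_j\rangle=\frac1H\sum_{s\text{ admissible}}\phi_j(s),\qquad \bar\phi=\frac1R\sum_{j=1}^R\langle\phi_j\rangle .$$

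The first lemma shows that the inherited baseline is accurate on average over scales.

**Lemma 3.** $\ \bar d\le5m^{3/2}\sqrt{v/R}+2m\,\mathbb E_u|g_u-\Gamma|+m/\sqrt Q$.

*Proof.* See Appendix A.

Let $G$ be $\mathbb E_ub_u$ minus the expected average loss on $I$ of the best arm. The default arm shows that $G\ge0$. The next lemma turns frequent passing into a gain.

**Lemma 4.** $\ \dfrac{\gamma}{2m}\,\bar q\le G+\sigma+\bar d+3/Q$.

*Proof.* See Appendix B.

The third lemma turns rare passing into a larger success probability.

**Lemma 5.** There are a random cell $u$ and a random variable $Z\ge0$ with the following properties.

1. $\Pr(u\in U)\ge|U|/H-1/Q$ for every set $U$ of cells.
2. $\mathbb EZ\le R\,(\ln2+2\bar q\ln B+2\bar d/\sigma)$.
3. The success probability of $\mathsf F_{r+1}$ on $I$ is at least $\dfrac{B^R}{2|\mathcal G|}\,\mathbb E[\pi_ue^{-Z}]$.

*Proof.* See Appendix C.

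### B. Case of Many States

**Theorem 1.** Fix $\delta\in(0,1/2]$. Under Assumption 1, if $kS\le T^{1-\delta}$, then MS-RF has regret $\mathcal O_\delta(T/\sqrt{\log T})$.

*Proof.* See Appendix D.

**Remark 2.** The proof shows that wherever $\mathsf P_r$ has a large gap, $\mathsf F_r$ has a large success probability. Since a probability is at most 1, the gap must be small. We have not optimized the dependence on $\delta$. The constants are very large, so the result concerns the rate and not practical horizons.

### C. Case of Few States

When $N$ is small, there is room to average residuals over many scales before deciding. The observation made $a$ cells after a restart is compared with the one made $a$ cells before it, with weight $1/a$. The total deviation is then a Hilbert transform, which stays bounded on average as the number of scales grows.

**Theorem 2.** Under Assumption 1, there is an algorithm with regret $\mathcal O(T\log(kS)/\log T)$. The implied constant is absolute.

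*Proof.* See Appendix E.

### D. Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ such that, for all large $T$ and all $k\ge2$,
$$\mathcal R^*(T,k,S)\ge\frac{c\,T\ln S}{(\ln T)^{3/2}}\quad\text{if }66\le S\le T,\qquad\quad \mathcal R^*(T,k,S)\ge cT\quad\text{if }S\ge T.$$

*Proof.* See Appendix F.

Theorems 1 and 3 together give the main result.

**Corollary 1.** Fix $\delta\in(0,1/2)$. If $k\ge2$, $S\ge T^\delta$ and $kS\le T^{1-\delta}$, then
$$\mathcal R^*(T,k,S)=\Theta_\delta\big(T/\sqrt{\log T}\big).$$

**Remark 3.** For fixed $k$, sublinear regret is therefore possible against policies with $(1-\delta)\log_2T$ bits of memory. It is impossible against policies with $\lceil\log_2T\rceil$ bits.

## V. Conclusion

Residual feedback at all scales lets a bandit player compete with stateful policies that have almost as many states as there are rounds. For polynomially many states, the optimal regret is of order $T/\sqrt{\log T}$. For a bounded number of states, we improved the upper bound to $\mathcal O(T/\log T)$ but did not determine the optimal rate. There the exponent of the logarithm lies between $1$ and $3/2$.

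## Appendix

### A. Proof of Lemma 3

Extend $(x_u)$ with period $H$. Let $\|\cdot\|$ be the root mean square over one period, and let $A_i(s)$ be the mean of $x_s,\dots,x_{s+m^i-1}$. Define
$$\Delta_i(s)=\max_{0\le l<m}|A_i(s+lm^i)-A_{i+1}(s)|,\qquad M_i(s)=m^{-i}\max_{a\le m^i}\Big|\sum_{0\le t<a}\big(x_{s+t}-A_i(s)\big)\Big|.$$

The number $A_{i+1}(s)$ is the mean of the $m$ numbers $A_i(s+lm^i)$. Bounding a maximum of squares by their sum therefore gives
$$\|\Delta_i\|^2\le m\big(\|A_i\|^2-\|A_{i+1}\|^2\big).$$
Since $\|A_i\|\ge x_I$ for every $i$, telescoping gives $\sum_i\|\Delta_i\|^2\le mv$.

A prefix of a block of length $m^{i+1}$ consists of complete blocks of length $m^i$ and one prefix of such a block. Hence
$$M_{i+1}(s)\le\Delta_i(s)+m^{-1}\max_lM_i(s+lm^i),\qquad \|M_{i+1}\|\le\|\Delta_i\|+m^{-1/2}\|M_i\|.$$
As $M_0=0$ and $m\ge4$, we obtain $(\sum_i\|M_i\|^2)^{1/2}\le2\sqrt{mv}$.

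Now consider a slot at $s$ whose segments have length $n=m^i$. Write $\beta=A_i(s)+g^0+e$, where $g^0$ is the mean of $g_u$ over segment 0. The runs on that segment are independent, so $\mathbb E|e|\le n^{-1/2}\le Q^{-1/2}$. Every interval is a difference of two prefixes, so (2) gives
$$d_j(s)\le m\big(2M_{i+1}(s)+\Delta_i(s)\big)+\frac mn\sum_{u\in\text{segment }0}|g_u-\Gamma|+\frac1n\sum_{u\in\text{slot}}|g_u-\Gamma|+\frac m{\sqrt Q}.$$

Average over $s$ and $j$. Distinct levels have distinct exponents $i$, so by Cauchy–Schwarz the first term contributes at most $5m\sqrt{mv/R}$. Each of the next two terms contributes at most $m\,\mathbb E_u|g_u-\Gamma|$. ∎

### B. Proof of Lemma 4

Let $E_j(s)$ be the expected sum of $(\text{loss of cell }u)-b_u$ over a slot of level $j$ at $s$. A cell on which $\mathsf P_r$ is run contributes zero, because the decision to run it is made beforehand. In particular, $E_0(s)\le1$.

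Let $j\ge1$, $n=n_{j-1}$ and $s_i=s+(2i-1)n$. Suppose the candidate from trial $i$ is followed on an interval $U$ of cells. A single residual is at most 2, so its residuals sum to at most $\Lambda_i+2$. By (2), $\sum_{u\in U}(\beta-b_u)\le D$. Therefore
$$\sum_{u\in U}\big(\text{loss of cell }u-b_u\big)\le\Lambda_i+2+D-\gamma|U|. \tag{3}$$

Define nonnegative numbers by $K_0(s)=1$ and
$$K_j(s)=\sum_{i=1}^BK_{j-1}(s_i)+B\big(\sigma n+2+nd_j(s)\big).$$
With probability at least $q_j(s)/2$, some candidate has $|U|\ge n$. Induction on $j$, using (3), now gives
$$E_j(s)\le K_j(s)-\gamma n\,q_j(s)/2. \tag{4}$$

Put $\kappa_j=\langle K_j\rangle/n_j$. Trials of an admissible slot are admissible, and $B/m<1/2$. Hence $\kappa_0\le1/Q$ and
$$\kappa_j\le\tfrac12\big(\kappa_{j-1}+\sigma+2/Q+\langle d_j\rangle\big).$$
Summing over $j$ yields $R^{-1}\sum_{j=1}^R\kappa_j\le\sigma+\bar d+3/Q$.

Arm $(j,\gamma)$ uses each admissible position with probability $1/n_j$. By (4),
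$$G\ge-\frac{\langle E_j\rangle}{n_j}\ge\frac{\gamma}{2m}\langle q_j\rangle-\kappa_j .$$
Averaging over $j$ proves the lemma. ∎

### C. Proof of Lemma 5

Let $\Pi_j(s)$ be the success probability of a slot of level $j$ at $s$. Then $\Pi_0(s)=\pi_{s+Q-1}$.

Let $j\ge1$, with $n$ and $s_i$ as above. Condition on $\beta$, and let $q(\beta)$ be the conditional version of $q_j(s)$. An enabled trial is skipped only if an earlier candidate is still held. Such a candidate has been followed through a whole even segment. Hence each trial is run with probability at least
$$\frac{1-q(\beta)}2+\frac1{2B}\ge\frac12B^{-q(\beta)},$$
where we used the convexity of $q\mapsto B^{-q}$.

If trial $i$ is run, it outputs the reference with probability $\Pi_{j-1}(s_i)$, whatever happened before. Because $\gamma\le\Gamma$, every partial sum of the reference's residuals is at most $D$. The reference is therefore kept to the end if $\Lambda_i\ge D$, which has probability $e^{-D/(\sigma n)}$.

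The final candidate comes from only one trial, so these events are disjoint for different $i$. Jensen's inequality in $\beta$ gives
$$\Pi_j(s)\ge e^{-z_j(s)}\sum_{i=1}^B\Pi_{j-1}(s_i),\qquad z_j(s)=\ln2+q_j(s)\ln B+\frac{d_j(s)}\sigma. \tag{5}$$

Choose $s^R$ uniformly among the positions admissible for level $R$. For $j=R,\dots,1$, let $s^{j-1}$ be the position of an independent uniform trial of the level-$j$ slot at $s^j$. Put
$$u=s^0+Q-1,\qquad Z=\sum_{j=1}^Rz_j(s^j).$$
Iterating (5) gives $\mathbb E\,\Pi_R(s^R)\ge B^R\,\mathbb E[\pi_ue^{-Z}]$. The finder uses such a slot with margin $\gamma$ with probability $1/(2|\mathcal G|)$. This proves part 3.

Given the trial indices, $u$ and every $s^j$ are translates of $s^R$. Each is therefore uniform on a set of at least $(1-1/Q)H\ge H/2$ positions. This proves parts 1 and 2. ∎

### D. Proof of Theorem 1

Assume that $T$ is large in terms of $\delta$. Set
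$$c=\frac1{16mB^2},\qquad C=40B^2m^{3/2}\sqrt{\frac{18\ln m}{c}},\qquad A=C\sqrt J .$$
For an interval $I$ of length $H^r$, let $g_I$ be the gap of $\mathsf P_r$ and $\pi_I$ the success probability of $\mathsf F_r$. Define
$$w_I=1+c(1-x_I^2)\in[1,2],\qquad \Gamma_I=g_I/w_I .$$
We prove by induction on $r$ that
$$\Gamma_I>0\quad\Longrightarrow\quad\ln\pi_I\ge-\ln N+(1-\delta/2)\,rh-A/\Gamma_I. \tag{6}$$

The first option of the finder gives $\pi_I\ge2^{-r}/N$. This proves (6) for $r=0$. It also proves (6) whenever $\Gamma_I\le A/J$, because $rh\le J$ and $\delta h/2\ge\ln2$.

Now let $I$ have length $H^{r+1}$, and suppose that $\Gamma:=\Gamma_I>A/J$. We use the notation of Section IV-A with the margin $\gamma\in(\Gamma/2,\Gamma]$. Put
$$\Psi=-\ln N+(1-\delta/2)rh-A/\Gamma,\qquad \tau=h\Gamma^2/A,\qquad \eta=J^{-2}.$$
We must show that $\ln\pi_I\ge\Psi+(1-\delta/2)h$. Since $C/\sqrt J<\Gamma\le1$, we have $\tau=o(\Gamma)$ and $\eta=o(\tau)$.

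Draw the randomness of every arm in every frame in advance. The losses presented to Exp3 are then oblivious. There are $\mathcal O(\ln^3J)$ arms and $Q\ge J^5$ frames, so Lemma 1 gives $g_I\le\mathbb E_ug_u-G+\eta$.

Let $y_u=g_u-\Gamma w_u=w_u(\Gamma_u-\Gamma)$, and note that $y_u\le1$. Since $\mathbb E_uw_u=w_I-cv$, we obtain
$$\mathbb E_uy_u\ge G+c\Gamma v-\eta. \tag{7}$$

**Case 1: at least a fraction $\eta$ of the cells have $y_u>8\tau$.** These cells satisfy $\Gamma_u>\Gamma+4\tau$, and hence $A/\Gamma_u\le A/\Gamma-2h$. By induction, they have $\ln\pi_u\ge\Psi+2h$. The first option of the finder gives
$$\ln\pi_I\ge\Psi+2h-\ln(2/\eta)\ge\Psi+h .$$

**Case 2: fewer than a fraction $\eta$ do.** Then $\mathbb E_uy_u^+\le8\tau+\eta$. By (7),
$$G+c\Gamma v\le9\tau,\qquad \mathbb E_u|y_u|\le18\tau .$$

*The deviation is small.* We have $\mathbb E_u|g_u-\Gamma|\le c\Gamma+18\tau$. Using $h\le2R\ln m$ and $1/A\le\Gamma/C^2$, we also have
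$$\frac vR\le\frac{9h\Gamma}{cAR}\le\frac{18\ln m}{cC^2}\,\Gamma^2 .$$
Lemma 3 now gives
$$\bar d\le\frac{\Gamma}{8B^2}+\frac{\Gamma}{8B^2}+o(\Gamma)\le\sigma .$$

*Passing is rare.* Since $G=o(\gamma)$, Lemma 4 gives $\bar q\le4m/B^2+o(1)\le15/B$. In Lemma 5 we therefore have $\mathbb EZ\le3R$. By Markov's inequality,
$$\Pr(Z>1000R/\delta)\le3\delta/1000. \tag{8}$$

*Many cells have a large $\pi_u$.* Call a cell *good* if $y_u\ge-\delta\tau/16$, and let $f$ be the fraction of good cells. By (7),
$$-\eta\le\mathbb E_uy_u\le8\tau f+\eta-(1-f)\,\delta\tau/16,$$
so $f\ge\delta/150$. A good cell has $\Gamma_u\ge\Gamma-\delta\tau/16>0$, and hence $A/\Gamma_u\le A/\Gamma+\delta h/8$. By induction, it has $\ln\pi_u\ge\Psi-\delta h/8$.

By (8) and part 1 of Lemma 5, with probability at least $\delta/300$ the cell $u$ is good and $Z\le1000R/\delta$. Part 3 then gives
$$\ln\pi_I\ge\Psi-\frac{\delta h}8+R\ln B-\frac{1000R}\delta-o(R)\ \ge\ \Psi+h-\frac{\delta h}8-\frac{1002R}\delta .$$
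The second inequality uses $h\le R\ln(3B)+o(R)$. Finally, $h\ge R\ln B\ge3000R/\delta^2$, so $1002R/\delta\le3\delta h/8$. This proves (6).

**Conclusion.** Take $r=\lfloor J/h\rfloor-1$, so that $rh\ge J-2h$. We have $\pi_I\le1$ and $\ln N\le(1-\delta)J$. If $\Gamma_I>0$, then (6) gives
$$A/\Gamma_I\ge\delta J/2-2h\ge\delta J/3 .$$
Thus $g_I\le6C/(\delta\sqrt J)$ on every interval of length $H^r$. The leftover rounds number at most $H^r\le T/H\le T/J$. The regret is therefore at most $6CT/(\delta\sqrt J)+T/J$. ∎

### E. Proof of Theorem 2

The notation in this proof is local. We establish the following claim, with absolute constants $C$ and $\kappa'>0$.

> Let $\mathsf P$ be a routine of length $L$ whose gap is at most $V\in(0,1]$ on every interval. Then there is a routine of length $HL$, with $\ln H\le C\ln N/V$, whose gap is at most $(1-\kappa')V$ on every interval.

The claim implies the theorem. Starting from $L_0=V_0=1$, it yields routines with $V_r=(1-\kappa')^r$. Summing a geometric series gives $\ln L_r=\mathcal O(\ln N/V_r)$. Take the last $r$ with $L_r\le\sqrt T$. Since $L_{r+1}>\sqrt T$, we have $V_r=\mathcal O(\ln N/\ln T)$. Repeating that routine gives regret at most $V_rT+\sqrt T$.

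**Parameters.** Put
$$c_0=\max\{2,\sqrt{2C_{\rm H}}\},\quad \theta=4(2c_0+1),\quad C_1=8(\theta+3+2c_0),\quad \kappa=1/(8C_1).$$
Let $n$ be the least integer with $\lambda:=\sum_{a\le n}1/a\ge C_1/V$. Then $V\lambda\le2C_1$. Set
$$K=\lceil10\ln N\rceil,\qquad m=2n+2,\qquad M=m^K,\qquad H=104KM .$$
Since $\ln n\le\lambda$, we have $\ln H=\mathcal O(\ln N/V)$.

Measure time in units of $L$ rounds, and consider an interval of $H$ units. Let $\Sigma=\{2M,\dots,H-2M-1\}$. Then $|\Sigma|\ge100KM\ge H/2$.

**The test.** We define finders $\mathsf F_j$ of length $m^j$ units. The finder $\mathsf F_0$ follows a uniformly random configuration. For $0\le j<K$ and a centre $s$, let cell $a$ consist of the $m^j$ units starting at $s+am^j$. On cell $a$, let $x_a$ be the average reference loss, and let $b_a=x_a+g_a$ be the expected average loss of repeating $\mathsf P$.

The test runs $\mathsf P$ on cells $-n,\dots,-1$ and records the average losses $\hat b_{-a}$. It then runs $\mathsf F_j$ on cell 0. It follows the output on cells $1,\dots,n$ and records the average losses $y_a$. The test *passes* if
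$$X_a:=\sum_{i=1}^a\frac{y_i-\hat b_{-i}+V}{i}\le\theta\qquad\text{for all }a\le n .$$

The finder $\mathsf F_{j+1}$ performs this test. On cell $n+1$, it keeps following the configuration with probability $3/4$ after a pass and $1/4$ after a failure. Otherwise it runs $\mathsf F_j$ afresh on that cell.

Let $q_j(s)$ be the probability of passing. Let $f_j(s)$ be the probability of failing when each $y_a$ is replaced by $x_a$. Bars denote averages over $j<K$ and $s\in\Sigma$.

We shall use that each of the following has mean at most $c_0$ over $s\in\Sigma$:
$$\max_{a\le n}\Big|\sum_{i\le a}\frac{x_i-x_{-i}}i\Big|,\qquad \max_{a\le n}\Big|\sum_{i\le a}\frac{b_i-b_{-i}}i\Big|,\qquad \mathbb E\max_{a\le n}\Big|\sum_{i\le a}\frac{\hat b_{-i}-b_{-i}}i\Big|. \tag{9}$$
For the first two, apply Lemma 2 to the cell averages in each residue class modulo $m^j$, extended by zero. The third follows from Doob's inequality, since the summands are independent and centred, with total variance below 1.

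**A large gap forces frequent passing.** Let $g$ be the mean gap of $\mathsf P$ over the $H$ units. We show that
$$g\ge(1-2\kappa)V\quad\Longrightarrow\quad\bar q\ge1/4. \tag{10}$$

When $y_i=x_i$, the numerator in $X_a$ equals
$$(x_i-x_{-i})+(V-g_{-i})+(b_{-i}-\hat b_{-i}).$$
The middle term is nonnegative, and its mean over $\Sigma$ is at most $4\kappa V$. By (9), the mean of $\max_aX_a^+$ is at most $2c_0+4\kappa V\lambda\le2c_0+1$. Markov's inequality gives $\bar f\le1/4$.

Let $\pi_j(s)$ be the success probability of $\mathsf F_j$ started at $s$, and put $s'=s+(n+1)m^j$. The run on cell 0 is independent of the baselines, so
$$\pi_{j+1}(s-nm^j)\ge\Big(\frac34-\frac{f_j(s)}2\Big)\pi_j(s)+\Big(\frac34-\frac{q_j(s)}2\Big)\pi_j(s').$$
In particular, $\pi_j\ge2^{-j}/N$, so $-K\le\ln\pi_j\le0$ for $j\le K$. Apply the arithmetic–geometric mean inequality and the bound $\ln(1-2t/3)\ge-t\ln3$ for $t\in[0,1]$. This gives
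$$\ln\pi_{j+1}(s-nm^j)\ge\frac{\ln\pi_j(s)+\ln\pi_j(s')}2+\ln\frac32-\frac{\ln3}2\big(f_j(s)+q_j(s)\big).$$

A shift by at most $M$ changes the mean of $\ln\pi_j$ over $\Sigma$ by at most $KM/|\Sigma|\le0.01$. Average over $s$ and telescope over $j$, using $\pi_0\ge1/N$ and $\pi_K\le1$. We obtain
$$\frac{\ln3}2(\bar f+\bar q)\ge\ln\frac32-0.02-\frac{\ln N}K\ge0.285 .$$
Thus $\bar f+\bar q\ge1/2$, which proves (10).

**Frequent passing lowers the loss.** Define a routine $\mathsf E$ of $H$ units as follows.

1. Draw $j<K$ uniformly, and draw a uniformly shifted grid of cells of length $m^j$.
2. Partition the grid by a stationary renewal process into stretches of $2\tau+1$ cells. Here $\tau\in[n]$ and $\Pr(\tau\ge a)=1/a$, so $\mathbb E\tau=\lambda$.
3. In each stretch centred at a point of $\Sigma$, perform the test on cells $-\tau,\dots,\tau$. Stop following the configuration as soon as $X_a>\theta$.
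4. Run $\mathsf P$ everywhere else.

Given $j$, a position is the centre of a stretch with $\tau\ge a$ with probability $1/\big(m^j(2\lambda+1)a\big)$. Let $\nu$ be the first $a$ with $X_a>\theta$ in the full test, and put $\nu=n$ if there is none. Cell 0 adds at most 1 to the loss. Hence the gap of $\mathsf E$ exceeds $g$ by at most the average over $j$ and $s\in\Sigma$ of
$$\frac{|\Sigma|}{(2\lambda+1)H}\ \mathbb E\Big[1+\sum_{a\le\nu}\frac{y_a-b_a}a\Big].$$

We have $X_\nu\le\theta+2$ and
$$\sum_{a\le\nu}\frac{y_a-b_a}a=X_\nu-V\sum_{a\le\nu}\frac1a+\sum_{a\le\nu}\frac{\hat b_{-a}-b_{-a}}a+\sum_{a\le\nu}\frac{b_{-a}-b_a}a .$$
After a pass, $\sum_{a\le\nu}1/a=\lambda$. By (9), the excess over $g$ is therefore at most
$$\frac{|\Sigma|}{(2\lambda+1)H}\Big(\frac{C_1}8-V\lambda\bar q\Big).$$
This is always at most $V/16$. If $\bar q\ge1/4$, it is at most $-V/48$.

The new routine runs $\mathsf E$ with probability $\kappa$, and otherwise repeats $\mathsf P$. If $g<(1-2\kappa)V$, its gap is at most $(1-\kappa)V$. Otherwise (10) applies, and its gap is at most $(1-\kappa/48)V$. The claim holds with $\kappa'=\kappa/48$. ∎

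### F. Proof of Theorem 3

Policies may be duplicated and states left unused, so it suffices to treat $k=2$ and $S\le T$. We construct a distribution over losses against which every deterministic player has large expected regret. Averaging then gives the bound for randomized players.

**Construction.** Let $\mathcal A=[S]$. Draw $z_1$ uniformly from $\{1,2\}$. Draw independent uniform permutations $\rho_t$ of $[S]$, and put $z_{t+1}=\rho_t(z_t)$. Given values $v_t(i)\in[0,1]$, define
$$\ell_t(i)=\frac{\lfloor Tv_t(i)\rfloor+(\rho_t(i)-1)/S}{T+1}\in[0,1].$$
The fractional part of $(T+1)\ell_t(i)$ determines $\rho_t(i)$. Also $|\ell_t(i)-v_t(i)|\le2/T$.

Both policies play action $i$ in state $i$ and move to the state encoded in the loss. They start in states 1 and 2, so one of them plays $z_1,z_2,\dots$. The expected regret is thus at least
$$\sum_t\mathbb E\big[v_t(a_t)-v_t(z_t)\big]-4. \tag{11}$$

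Put $\xi_t=\mathbf 1\{a_t=z_t\}$. Call round $t\ge2$ a *switch* if $a_t\ne\rho_{t-1}(a_{t-1})$. The player sees only one value of each permutation. Consequently:

- $\Pr(\xi_1=1)\le1/2$.
- If $t$ is not a switch, then $\xi_t=\xi_{t-1}$.
- If $t$ is a switch and $\xi_{t-1}=1$, then $\xi_t=0$.
- If $t$ is a switch and $\xi_{t-1}=0$, then $\xi_t=1$ with conditional probability $1/(S-1)$.

**The linear bound.** Take $S=T$ and $v_t(i)=\mathbf 1\{i\ne z_t\}$. Then $\Pr(\xi_t=1)\le1/2+(t-1)/(T-1)$, so (11) is $\Omega(T)$.

**The bound for $66\le S\le T$.** Let $d=\lceil\log_2T\rceil+1$, and put
$$b=\frac1{16\sqrt d},\qquad \varepsilon=\frac{b\ln(S-2)}{2d}\le\frac14 .$$
Give each dyadic subinterval $I$ of $[2^{d-1}]$ an independent Laplace variable $\zeta_I$, with density proportional to $e^{-|\zeta|/b}$. Set
$$W_t=\frac12+\sum_{I\ni t}\zeta_I .$$
Let $v_t(i)$ be $W_t-\varepsilon\mathbf 1\{i=z_t\}$, clipped to $[0,1]$. The variance of $W_t$ is $2b^2d=1/128$, so
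$$\Pr\big(W_t\notin[1/4,3/4]\big)\le1/8. \tag{12}$$

Let $p$ be the density of $(W_1,\dots,W_t)$. Any suffix of $[2^{d-1}]$ is a disjoint union of at most $d$ dyadic intervals. Shifting their variables by $\varepsilon$ changes the Laplace density by a factor of at most $e^{\varepsilon d/b}=\sqrt{S-2}$. Hence, for every $s\le t$,
$$p(w+\varepsilon\mathbf 1_{[s,t]})\le\sqrt{S-2}\ p(w). \tag{13}$$

We may let the player observe $Y_t=W_t-\varepsilon\xi_t$ and $\rho_t(a_t)$, since these determine its loss. Fix a transcript of these observations through round $t$. It determines the actions and the switch times. Each value $\rho_{t'}(a_{t'})$ is uniform given the past and $W$. The posterior weight of $\xi=(\xi_1,\dots,\xi_t)$ is therefore proportional to
$$P(\xi)\,p(Y+\varepsilon\xi),$$
where $P(\xi)$ is the product of the initial and transition probabilities described above.

Suppose the transcript contains a switch, and let $s$ be the last one. Any $\xi$ with $P(\xi)>0$ and $\xi_t=1$ has $\xi_{s-1}=0$ and $\xi_s=\dots=\xi_t=1$. Replacing this final run of ones by zeros is an injective map. It multiplies $P$ by $S-2$. By (13), it divides the density factor by at most $\sqrt{S-2}$. The posterior probability of $\xi_t=1$ is therefore at most $1/\sqrt{S-2}\le1/8$.

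If there is no switch, then $\xi_t=\xi_1$. Altogether, $\Pr(\xi_t=1)\le1/2+1/8$.

The difference $v_t(a_t)-v_t(z_t)$ is nonnegative. It equals $\varepsilon$ when $\xi_t=0$ and $W_t\in[1/4,3/4]$, and by (12) this event has probability at least $1/4$. By (11), the expected regret is at least
$$\frac{\varepsilon T}4-4=\Omega\Big(\frac{T\ln S}{(\ln T)^{3/2}}\Big).\qquad∎$$

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[2] R. Arora, O. Dekel, and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," in *Proc. ICML*, 2012.

[3] U. Feige, T. Koren, and M. Tennenholtz, "Chasing ghosts: Competing with stateful policies," *SIAM J. Comput.*, vol. 46, 2017. Preliminary version in *Proc. FOCS*, 2014.

[4] A. Drucker, "High-confidence predictions under adversarial uncertainty," *ACM Trans. Comput. Theory*, vol. 5, 2013.

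[5] M. Qiao and G. Valiant, "A theory of selective prediction," in *Proc. COLT*, 2019.

[6] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," in *Proc. STOC*, 2014.

[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

[8] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "A new one-point residual-feedback oracle for black-box learning and control," *Automatica*, vol. 136, 2022.

[9] Y. Zhang, Y. Zhou, K. Ji, and M. M. Zavlanos, "Boosting one-point derivative-free online optimization via residual feedback," arXiv:2010.07378, 2020.

[10] Y. Hua, S. Liu, Y. Hong, K. H. Johansson, and G. Wang, "Distributed online bandit nonconvex optimization with one-point residual feedback via dynamic regret," arXiv:2409.15680, 2024.

[11] S. Bubeck, Y. Li, H. Luo, and C.-Y. Wei, "Improved path-length regret bounds for bandits," in *Proc. COLT*, 2019.

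[12] M. Zhang, "Toward optimal second-order path-length guarantee for adversarial multi-armed bandits," arXiv:2608.15996, 2026.

[13] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, vol. 5, 2012.

[14] R. Hunt, B. Muckenhoupt, and R. Wheeden, "Weighted norm inequalities for the conjugate function and Hilbert transform," *Trans. Amer. Math. Soc.*, vol. 176, 1973.

[15] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.
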